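# On the Minimax Optimality of Momentum-based Soft-max Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Zhang and Lavaei (2022) proved that momentum-based soft-max policy gradient (PG) reaches an $\epsilon$-optimal policy with $\tilde O(\epsilon^{-4.5})$ trajectories, given an exploratory initial distribution and importance weights of bounded variance. Later gradient methods attain $\epsilon^{-2}$, multiplied by a constant that describes the optimization landscape. We give a momentum-based soft-max PG method that, in every discounted MDP with $S$ states and $A$ actions and from every initial distribution, needs
$$\tilde O\left(\frac{SA}{(1-\gamma)^2\epsilon^2}+\frac{(SA)^5}{(1-\gamma)^7\epsilon}\right)$$
trajectories. The leading term is minimax optimal in $S$, $A$, $\gamma$ and $\epsilon$ simultaneously, up to logarithms. The method takes one unpreconditioned gradient step per on-policy trajectory, and uses neither importance weights nor a transition model. The guarantee holds with high probability for the last iterate. It extends to smooth non-degenerate logits, whose conditioning enters the leading term only through logarithms.

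## 1 Introduction

Policy gradient methods (Williams, 1992) ascend a non-concave objective, yet they often find a global optimum. For soft-max policies, Agarwal et al. (2021) showed that stationary points of a log-barrier regularized objective are nearly optimal. Ding et al. (2022) combined this fact with recursive momentum. Writing $h$ for the effective horizon, the leading term of their soft-max theorem is
$$\tilde O\big(D_\infty^3(SA)^3(1+W)^{3/2}h^{16.5}\epsilon^{-4.5}\big).$$
Here $W$ is an assumed bound on the variance of the importance weights. The mismatch coefficient $D_\infty$ is infinite unless the initial distribution covers the states visited by an optimal policy. Those authors list the removal of this exploration assumption as an open problem.

The rate $\epsilon^{-2}$ is now known under hypotheses on the landscape (Zhang et al., 2021b; Kumar et al., 2026; Cesani et al., 2026), but the constants in those hypotheses multiply the leading term. Optimality in all parameters is known for natural PG with a generative model (Barua and Khodadadian, 2026). We ask whether ordinary gradient steps on on-policy trajectories can achieve it.

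| Method | Trajectories (leading term) | Additional hypothesis |
|---|---|---|
| Log-barrier PG (Zhang et al., 2021a) | $\tilde O(\epsilon^{-6})$ † | $D_\infty<\infty$ |
| STORM-PG-S (Ding et al., 2022) | $\tilde O(\epsilon^{-4.5})$ † | $D_\infty,W<\infty$ |
| TSIVR-PG (Zhang et al., 2021b) | $\tilde O(\epsilon^{-2})$ † | uniformly invertible occupancy map |
| Momentum actor-critic (Kumar et al., 2026) | $O(\epsilon^{-2})$ † | gradient domination |
| LVR-PG (Cesani et al., 2026) | $\tilde O(C_{\rm gd}^3h^4\epsilon^{-2})$ | gradient domination with constant $C_{\rm gd}$ |
| **Theorem 4.4** | $\tilde O(SAh^2\epsilon^{-2})$ | none |
| Lower bound (Proposition 4.5) | $\Omega(SAh^2\epsilon^{-2})$ | |

*Table 1: Global guarantees for unpreconditioned methods. A dagger means that problem-dependent factors are hidden.*

Our contributions are as follows.

- We give, to our knowledge, the first unpreconditioned soft-max PG method whose leading sample complexity is minimax optimal in all parameters. Neither $D_\infty$ nor $W$ appears, and a high-probability bound at every iterate replaces a bound on the expected average.
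- The same leading term holds for every smooth logit map with a non-degenerate Gram matrix.
- The main device is a momentum buffer that is transported between policies by treating it as a reward. At accuracy $\epsilon$, the resulting gradient estimator has second moment proportional to $\epsilon$. The whole cost of non-concave optimization therefore falls into the $1/\epsilon$ term.

Appendix A reviews earlier work and the sources of our techniques. Appendix B fixes the conventions on constants.

## 2 Preliminaries

### 2.1 Reinforcement learning

An MDP has $S$ states, $A$ actions, an unknown kernel $P$, unknown rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an arbitrary initial distribution $\rho$. Put
$$N=SA,\qquad h=\lceil 1/(1-\gamma)\rceil .$$
For a stationary policy $\pi$, let $V^\pi$ be its value function and $J(\pi)=\langle\rho,V^\pi\rangle$. Let $V^*$ and $J^*$ be the optimal values over all policies, and let $\Delta(\pi)=J^*-J(\pi)$. The learner observes trajectories $\tau=(s_0,a_0,\dots,s_H)$ with $s_0\sim\rho$, together with the rewards $r_j=r(s_j,a_j)$.

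### 2.2 Discounted state visitation distributions

We use the unnormalized measures
$$d^\pi(s)=\sum_{j\ge0}\gamma^j\Pr(s_j=s),\qquad \nu^\pi(s,a)=d^\pi(s)\pi(a|s).$$
Each has mass at most $h$. A superscript $H$ restricts the sum to $j<H$. Every function $U$ on states satisfies the flow identity
$$\langle\gamma PU,\nu^\pi\rangle=\langle U,d^\pi-\rho\rangle. \tag{1}$$
Define the shaped reward $r_V=r+\gamma PV-V$ and the gap function $\Gamma=-r_{V^*}\ge0$. By (1),
$$\langle r_V,\nu^\pi\rangle=J(\pi)-\langle\rho,V\rangle,\qquad \langle\Gamma,\nu^\pi\rangle=\Delta(\pi). \tag{2}$$

### 2.3 Policy parameterization

We take $\pi_\theta(a|s)\propto\exp z_{s,a}(\theta)$, and write $d_\theta$, $\nu_\theta$ and $\Delta(\theta)$ for the associated quantities.

**Assumption 2.1.** The logit map $z$ is twice continuously differentiable, with $\|\nabla z_{s,a}\|\le1$ and $\|\nabla^2z_{s,a}\|\le1$. There is a known $\mu_z\in(0,1]$ such that $\|\sum_{s,a}v_{s,a}\nabla z_{s,a}(\theta)\|^2\ge\mu_z\|v\|^2$ for all $\theta$ and $v$.

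The soft-max parameterization of Ding et al. is $z(\theta)=\theta$. It satisfies the assumption with $\mu_z=1$. Log-linear policies with linearly independent features of norm at most one also satisfy it. The assumption does not involve the MDP, and it allows nearly deterministic policies.

## 3 Trajectory-based policy gradient estimator

For a reward function $p$, the truncated GPOMDP estimator (Baxter and Bartlett, 2001) is
$$g(\tau|\theta,p)=\sum_{j<H}\Big(\sum_{i\le j}\nabla\log\pi_\theta(a_i|s_i)\Big)\gamma^jp(s_j,a_j).$$
We need bounds that scale with the reward actually collected.

**Proposition 3.1.** Under Assumption 2.1, the following hold.

1. $\|\nabla\log\pi_\theta(a|s)\|\le2$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le3$.
2. Every real function $F$ of $\tau$ satisfies
$$\|\nabla\mathbb E_\theta F\|\le2H\,\mathbb E_\theta|F|,\qquad \|\nabla^2\mathbb E_\theta F\|\le7H^2\,\mathbb E_\theta|F|,\qquad \mathbb E_{\theta'}|F|\le e^{2H\|\theta'-\theta\|}\,\mathbb E_\theta|F|.$$
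3. $\mathbb E_\theta g=\nabla\langle p,\nu^H_\theta\rangle$, $\ \|g\|\le2Hh\|p\|_\infty$, and $\mathbb E_\theta\|g\|^2\le4H^2h\|p\|_\infty\langle|p|,\nu_\theta^H\rangle$.

The proof is in Appendix C.

### 3.1 Momentum-based policy gradient

Momentum reuses gradients computed at earlier policies, so it must correct for the change of policy. STORM-PG does so with trajectory likelihood ratios. We use a different correction.

The gradient of $J$ with respect to the logits is $u=\nu^\pi(Q^\pi-V^\pi)$. The ratio $c=u/\nu^\pi$ is the shaped reward $r_{V^\pi}$. By (2), using $c$ as the reward gives the true gradient at *every* other policy. We therefore accumulate estimates of $u$ and $\nu^\pi$ along the iterates and pass their ratio to GPOMDP. This buffer is refreshed at the ends of geometrically growing stages.

A second buffer $y$ tracks the current state visitation. It is an exponential moving average of
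$$x(s)=\sum_{j<H}\gamma^j\mathbf 1\{s_j=s\}.$$

## 4 Global convergence of momentum-based policy gradient

### 4.1 Preliminary tools

Fix $\delta\in(0,1)$ and a sufficiently large absolute integer $C_0$. Stage $k\ge1$ uses the following parameters, whose index $k$ is usually omitted:
$$\epsilon_k=4h2^{-k},\qquad \ell=C_0\Big(k+\Big\lceil\log\frac{Nh}{\mu_z\delta}\Big\rceil\Big),\qquad H=h\ell,\qquad \lambda=\frac{\epsilon_k}{N},\qquad \kappa=\frac{\lambda}{H^2},$$
$$\eta=\frac{\mu_z}{N^3H^7\ell^3},\qquad \beta=16NH^2\eta\lambda,\qquad T=\left\lceil\frac{Nh^2\ell^3}{\epsilon_k^2}+\frac{N^5H^7\ell^5}{\mu_z^2\epsilon_k}\right\rceil .$$

> **Algorithm 1: Momentum-based PG with a visitation barrier**
>
> Choose $\theta$ with $\|z(\theta)\|_\infty\le1$. Set $y\equiv h$, $c_1\equiv0$ and $V_1\equiv0$.
>
> In stage $k=1,2,\dots$, set $m,u,v$ to zero and repeat steps 1–4 $T$ times.
>
> 1. Sample one trajectory $\tau$ of length $H$ from $\pi_\theta$.
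> 2. With $b(s)=2A\lambda/(y(s)+\kappa)$, compute
> $$G=g(\tau|\theta,c_k+b)+\lambda\sum_{s,a}\nabla\log\pi_\theta(a|s).$$
> 3. Update $\theta\leftarrow\theta+\eta G$ and $y\leftarrow(1-\beta)y+\beta x$.
> 4. For each $j<H$:
>    - add $\gamma^j$ to $m(s_j,a_j)$;
>    - add $\gamma^j\big(r_j+\gamma V_k(s_{j+1})-V_k(s_j)\big)$ to $u(s_j,a_j)$;
>    - add $\sum_{i=j}^{H-1}\gamma^ir_i$ to $v(s_j)$.
>
> At the end of the stage, set $c_{k+1}=u/m$ and $V_{k+1}(s)=v(s)/\sum_am(s,a)$, with $0/0=0$.

The quantities $V_k$, $c_k$ and $y$ are weighted averages. Hence $0\le V_k\le1/(1-\gamma)$, $|c_k|\le h$ and $0\le y\le h$ always hold.

Stage $k$ ascends the objective
$$\langle c_k,\nu^H_\theta\rangle+\lambda\sum_{s,a}\log\pi_\theta(a|s)+2A\lambda\sum_s\log\big(d_\theta^H(s)+\kappa\big).$$
The second term is the usual log barrier, and the third drives exploration. For the analysis we shift and rescale this objective, and add the tracking error of $y$. With $V_0\equiv0$, define
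$$\psi(\theta)=J^*-\langle\rho,V_{k-1}\rangle-\langle c_k,\nu_\theta^H\rangle+\epsilon_k,$$
$$f(\theta)=\frac{\psi(\theta)}{\lambda}+\sum_{s,a}\log\frac1{\pi_\theta(a|s)}+2A\sum_s\log\frac{h+\kappa}{d^H_\theta(s)+\kappa},$$
$$\Phi(\theta,y)=f(\theta)+2A\sum_s(q_s-\log q_s),\qquad q_s=\frac{d_\theta^H(s)+\kappa}{y(s)+\kappa}.$$
Also put
$$K=N\ell,\qquad \omega=\lambda/H,\qquad \chi=\sum_s(q_s-1)^2,\qquad e_k=c_k-r_{V_{k-1}},\qquad \epsilon_0=4h.$$

**Definition.** An iterate is *good* if $\|\nabla f(\theta)\|^2\le\mu_z/4$ and $\chi\le1$. Otherwise it is *bad*. Stage $k$ is *prepared* if the following hold, the first two for all stationary $\pi$:

- **(P1)** $\langle|e_k|,\nu^\pi\rangle\le\frac12(\Delta(\pi)+\epsilon_k)$.
- **(P2)** $\langle|V_i-V^*|,d^\pi\rangle\le NH\ell\,(\Delta(\pi)+\epsilon_i)$ for $i\in\{k-1,k\}$.
- **(P3)** $\Phi\le72K$ at the first iterate of the stage.

### 4.2 Theoretical results

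The first lemma takes the place of the bound through the mismatch coefficient. It says that a stationary point is nearly optimal and also covers every other nearly optimal policy.

**Lemma 4.1.** Suppose that (P1) holds and $\|\nabla f(\theta)\|^2\le\mu_z/4$. Then $\pi_\theta(a|s)\ge e^{-\ell/10}$ for all $(s,a)$, and every stationary $\pi$ satisfies
$$2\Delta(\theta)+\lambda\sum_{s,a}\frac{\nu^\pi(s,a)}{\nu_\theta(s,a)+\omega}\le6\Delta(\pi)+16\epsilon_k. \tag{3}$$

At frequently visited states, stationarity gives a Bellman inequality. At rarely visited states, the barrier's bonus is already larger than any value being compared. A maximum principle joins the two cases (Appendix D.1).

**Lemma 4.2.** Condition on the history before a prepared stage $k$. With probability at least $1-Te^{-\ell}$:

1. all $T$ iterates of the stage satisfy $\Delta(\theta)\le146\,\ell\epsilon_k$;
2. at least $T/2$ of them are good;
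3. $\Phi\le3K$ after the last update.

The key estimate is $\mathbb E\|G\|^2=O(\lambda N^2H^5)$. Since it is proportional to $\lambda$, the step size depends on the accuracy only through logarithms. This lemma uses only the $1/\epsilon_k$ term of $T$ (Appendix D.2).

**Lemma 4.3.** Condition on the history before a prepared stage $k$. Outside an event of probability at most $5Ne^{-\ell}$, the conclusions of Lemma 4.2 imply that stage $k+1$ is prepared.

This step determines the leading term. The coverage bound (3) contributes $N$, and the total variance of the temporal differences contributes $h^2$ (Appendix D.3). Induction over the stages gives the main result.

**Theorem 4.4.** Let Assumption 2.1 hold, and let $\theta_t$ be the parameter that Algorithm 1 uses for its $t$-th trajectory. There is an absolute constant $C$ such that, for every MDP and every $\rho$, with probability at least $1-\delta$ and simultaneously for all $t\ge1$,
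$$J^*-J(\pi_{\theta_t})\le C\left(\sqrt{\frac{SA\,\Lambda_t^5}{(1-\gamma)^2\,t}}+\frac{(SA)^5\Lambda_t^{13}}{\mu_z^2(1-\gamma)^7\,t}\right),\qquad \Lambda_t=\log\frac{2SAht}{\mu_z\delta}.$$
In particular, every iterate is $\epsilon$-optimal after
$$\tilde O\left(\frac{SA}{(1-\gamma)^2\epsilon^2}+\frac{(SA)^5}{\mu_z^2(1-\gamma)^7\epsilon}\right)$$
trajectories, each of length $\tilde O(1/(1-\gamma))$. For the tabular soft-max, $\mu_z=1$.

The leading term cannot be improved. The next bound adapts the construction of Azar et al. (2013) to trajectory sampling.

**Proposition 4.5.** Let $S,A\ge2$, $\gamma\ge1/2$ and $0<\epsilon\le1/(128(1-\gamma))$. Suppose that an algorithm uses $n$ trajectories of any lengths, and on every MDP returns an $\epsilon$-optimal stationary policy with probability at least $7/8$. Then
$$n\ge\frac{(S-1)A}{2^{17}(1-\gamma)^2\epsilon^2}.$$

**Remark 4.6.** The two bounds agree up to logarithms when $\epsilon\le\mu_z^2(1-\gamma)^5/(SA)^4$. We do not claim optimality for larger $\epsilon$. Theorem 4.4 concerns Algorithm 1, which differs from STORM-PG-S in its barrier, its momentum correction and its stagewise schedule. Like STORM-PG-S, it needs only a constant batch size.

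**Remark 4.7.** Ding et al. sample from a distribution $\mu$ and evaluate under $\rho$. If only $\mu$ can be sampled, run Algorithm 1 from $\mu$. Since $V^*\ge V^\pi$, the gap under $\rho$ is at most $\|\rho/\mu\|_\infty$ times the bound of Theorem 4.4.

## 5 Conclusion

Ordinary gradient steps on soft-max policies can reach the minimax sample complexity without an exploratory initial distribution. Transporting momentum as a reward makes the cost of optimization a lower-order term, and the visitation barrier supplies the coverage needed for estimation.

Two questions remain. The first is how far the factor $(SA)^5(1-\gamma)^{-7}$ can be reduced. The second concerns Assumption 2.1, which requires at least $SA$ parameters. We do not know whether conditioning can also be moved into a lower-order term for restricted classes, such as the Fisher-non-degenerate policies in the second theorem of Ding et al.

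## References

- Agarwal, Henaff, Kakade, Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS.
- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. JMLR.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning.
- Barua, Khodadadian (2026). Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.
- Baxter, Bartlett (2001). Infinite-horizon policy-gradient estimation. JAIR.
- Cesani, Papini, Restelli (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. NeurIPS.
- Ding, Zhang, Lavaei (2022). On the global optimum convergence of momentum-based policy gradient. AISTATS; arXiv:2110.10116.
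- Fatkhullin, Barakat, Kireeva, He (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. ICML.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. ICML.
- Kumar, Dahan, Cohen, Barua, Ramponi, Levy, Mannor (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.
- Labbi, Tiapkin, Mangold, Moulines (2026). Beyond softmax and entropy. arXiv:2601.12604.
- Lee, Luo, Wei, Zhang (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS.
- Levy, Cohen, Cassel, Mansour (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML.
- Liu, Li, Wang, Yang (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS.
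- Mei, Gao, Dai, Szepesvári, Schuurmans (2021). Leveraging non-uniformity in first-order non-convex optimization. ICML.
- Mondal, Aggarwal (2024). Improved sample complexity analysis of natural policy gradient algorithm with general parameterization. AISTATS.
- Ng, Harada, Russell (1999). Policy invariance under reward transformations. ICML.
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Simchi-Levi, Xu (2022). Bypassing the monster. Mathematics of Operations Research.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning.
- Wu, Yang, Zhong, Wang, Du, Jiao (2022). Nearly optimal policy optimization with stable at any time guarantee. ICML.
- Zhang, Kim, O'Donoghue, Boyd (2021a). Sample efficient reinforcement learning with REINFORCE. AAAI.
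- Zhang, Ni, Yu, Szepesvári, Wang (2021b). On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.

# Supplementary Materials

## A Related work

**Momentum-based policy gradient.** For Fisher-non-degenerate policies, Fatkhullin et al. (2023) reached $\tilde O(\epsilon^{-2})$ with Hessian-aided momentum, and Mondal and Aggarwal (2024) reached it with accelerated natural PG. Both bounds hold up to an approximation error, and neither covers the soft-max. The closest recent results are those of Cesani et al. (2026) and Kumar et al. (2026). The former remove the assumption on importance weights under weak gradient domination, and prove a lower bound of order $(1-\gamma)^{-2}\epsilon^{-2}$. The latter apply momentum to the critic of a soft-max actor-critic method.

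**Global convergence and exploration.** Labbi et al. (2026) obtain polynomial last-iterate bounds by changing the parameterization, assuming a fully supported initial distribution. Natural-gradient and mirror-descent methods can explore by means of policy covers or optimistic evaluation (Agarwal et al., 2020; Wu et al., 2022). Minimax rates are also known for value-based methods (Sidford et al., 2018; Zhang et al., 2020). Our contribution is to attain such a rate with Euclidean on-policy gradient steps. The all-time form of Theorem 4.4 is the uniform last-iterate criterion of Liu et al. (2024).

**Sources of the techniques.**

- Lemma 4.1 builds on the log-barrier argument of Agarwal et al. (2021). Barriers on occupancy measures appear in Lee et al. (2020) and Levy et al. (2023), and smoothed visitation objectives in Hazan et al. (2019).
- Inequality (3) is of inverse-gap-weighting type (Foster et al., 2021). The induction through (P1) follows the pattern of Simchi-Levi and Xu (2022).
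- Reward shaping is due to Ng et al. (1999). Reference values and total-variance bounds come from Azar et al. (2013), Sidford et al. (2018) and Zhang et al. (2020).
- Non-uniform smoothness of soft-max objectives was exploited by Mei et al. (2021).
- Adding a tracking error to the Lyapunov function follows Cutkosky and Orabona (2019). Counting bad iterates follows Zhang et al. (2021a) and Ding et al. (2022).

## B Notation

Unmarked norms are Euclidean or spectral. A function of $s$ is also regarded as a function of $(s,a)$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$ that does not depend on $C_0$.

The constant $C_0$ is chosen last, and it is used in two ways.

1. Since $\ell\ge C_0$, a factor $1/\ell$ absorbs any absolute constant.
2. Each of the finitely many polynomials in $N,H,2^k,1/\mu_z,1/\delta$ that occur below is at most $e^{\ell/10}$. Indeed, its logarithm is $\lesssim1+\log\ell+\ell/C_0$.

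Note that $\gamma^H\le e^{-\ell}$, so $\|\nu_\theta-\nu_\theta^H\|_1\le he^{-\ell}$. Also, $1/\epsilon_k\le2^k$. All truncation errors are bounded using these facts and item 2.

## C Supporting results

**Proof of Proposition 3.1.** The score equals $\nabla z_{s,a}-\mathbb E_{a'\sim\pi_\theta}\nabla z_{s,a'}$. Its derivative is
$$\nabla^2z_{s,a}-\mathbb E_{a'}\nabla^2z_{s,a'}-\mathrm{Cov}_{a'}(\nabla z_{s,a'}).$$
This proves item 1. Consequently, $\log\Pr_\theta(\tau)$ has gradient norm at most $2H$ and Hessian norm at most $3H$ for every feasible $\tau$. Summing over $\tau$ gives item 2. In item 3, unbiasedness is the likelihood-ratio identity, and both bounds follow from $\|g\|\le2H\sum_{j<H}\gamma^j|p(s_j,a_j)|$. ∎

We use a standard form of Freedman's inequality.

**Lemma C.1.** Let $(X_i)$ be adapted with $|X_i|\le B$, and let $\mathbb E_i$ denote expectation given the past before $X_i$. With probability at least $1-e^{-\ell}$, for all $n$,
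$$\sum_{i\le n}X_i\le\sum_{i\le n}\Big(\mathbb E_iX_i+\frac{\mathbb E_iX_i^2}{B}\Big)+B\ell .$$

*Proof.* We have $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\exp\sum_{i\le n}(X_i/B-\mathbb E_iX_i/B-\mathbb E_iX_i^2/B^2)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma C.2.** Under (P1),
$$\tfrac12\Delta(\theta)\le\psi(\theta)\le\tfrac32\Delta(\theta)+2\epsilon_k. \tag{4}$$
Moreover,
$$\frac{\Delta(\theta)}{2\lambda}+\sum_{s,a}\log\frac1{\pi_\theta(a|s)}+A\sum_sq_s\ \le\ \Phi\ \le\ \frac{\psi(\theta)}\lambda+\sum_{s,a}\log\frac1{\pi_\theta(a|s)}+2A\sum_sq_s+\frac{2K}5. \tag{5}$$

*Proof.* By (2),
$$\psi(\theta)=\Delta(\theta)+\epsilon_k-\langle e_k,\nu_\theta\rangle+\langle c_k,\nu_\theta-\nu^H_\theta\rangle.$$
The last term has absolute value at most $h^2e^{-\ell}\le\epsilon_k/2$, so (P1) gives (4). The lower bound in (5) follows from (4) and $q-\log q\ge q/2$. For the upper bound, both $|\log q_s|$ and $\log\frac{h+\kappa}{d_\theta^H(s)+\kappa}$ are at most $\log(1+h/\kappa)\le\ell/10$. ∎

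**Lemma C.3.** Let $0\le V\le h$ and $\sigma_V^2(s,a)=\gamma^2\mathrm{Var}_{s'\sim P(\cdot|s,a)}V(s')$. For every stationary $\pi$ and every state $s$,
$$\langle\sigma_V^2,\nu^\pi\rangle\le4h^2+2h\langle|V-V^*|,d^\pi\rangle,\qquad d^\pi(s)\,(V^*-V^\pi)(s)\le h\Delta(\pi).$$

*Proof.* By (1) and $0\le\gamma PV^*\le V^*\le h$,
$$\langle\sigma^2_{V^*},\nu^\pi\rangle\le\langle(V^*)^2-(\gamma PV^*)^2,\nu^\pi\rangle\le2h\langle V^*-\gamma PV^*,\nu^\pi\rangle=2hJ^*\le2h^2.$$
The first claim now follows from (1) and $\sigma_V^2\le2\sigma_{V^*}^2+2h\gamma P|V-V^*|$.

For the second claim, let $j_s$ be the hitting time of $s$. The function $V^*-V^\pi$ is the value of $\pi$ for the nonnegative reward $\Gamma$. The strong Markov property gives $\Delta(\pi)\ge\mathbb E[\gamma^{j_s}](V^*-V^\pi)(s)$ and $d^\pi(s)\le h\,\mathbb E[\gamma^{j_s}]$. ∎

## D Proofs of results in Section 4

### D.1 Proof of Lemma 4.1

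Define
$$\bar b(s)=\frac{2A\lambda}{d^H_\theta(s)+\kappa},\qquad p=c_k+\bar b.$$
Then $\|p\|_\infty\le3AH^2$. Let $V_p$ and $Q_p$ be the infinite-horizon value functions of $\pi_\theta$ for the reward $p$.

**Step 1: a coordinatewise inequality.** The function $f$ depends on $\theta$ only through the logits. Let $\partial_{s,a}$ denote differentiation in $z_{s,a}$. Assumption 2.1 and the hypothesis give $|\partial_{s,a}f|\le1/2$. With $p$ held fixed,
$$-\lambda\,\partial_{s,a}f=\partial_{s,a}\langle p,\nu^H_\theta\rangle+\lambda\big(1-A\pi_\theta(a|s)\big).$$
Logit derivatives of $\log\pi_\theta$ are bounded by one. Replacing $\nu^H_\theta$ by $\nu_\theta$ therefore changes the first term on the right by at most
$$\|p\|_\infty\sum_{j\ge H}(j+1)\gamma^j\le6AH^3he^{-\ell}\le\lambda/4.$$
The soft-max policy gradient formula (Agarwal et al., 2021) states that $\partial_{s,a}\langle p,\nu_\theta\rangle=\nu_\theta(s,a)(Q_p(s,a)-V_p(s))$. Hence
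$$\nu_\theta(s,a)\big(Q_p(s,a)-V_p(s)\big)\le\lambda A\pi_\theta(a|s)-\lambda/4. \tag{6}$$
In particular, $\lambda/4\le\pi_\theta(a|s)(\lambda A+6Ah^2H^2)$. This gives $\pi_\theta(a|s)\ge e^{-\ell/10}$.

**Step 2: a maximum principle.** Let
$$\tilde r=c_k+\frac{\lambda}{4(\nu_\theta+\omega)},$$
and let $\tilde V$ be the optimal value function for this reward. Since $\tilde r\le h+H/4$, we have $\tilde V\le h^2+hH/4$.

If $d_\theta(s)<\kappa$, then $\bar b(s)\ge H^2$. Since $\bar b\ge0$ and $|c_k|\le h$, it follows that $V_p(s)\ge H^2-h^2\ge\tilde V(s)$.

If $d_\theta(s)\ge\kappa$, then $\bar b(s)\ge A\lambda/d_\theta(s)$. Dividing (6) by $\nu_\theta(s,a)$ gives
$$\tilde r(s,a)+\gamma(PV_p)(s,a)\le V_p(s)\quad\text{for all }a.$$
Therefore $(\tilde V-V_p)(s)\le\gamma\max_{s'}(\tilde V-V_p)(s')$.

The two cases together show that $\tilde V\le V_p$ everywhere.

**Step 3: conclusion.** We have $\langle\bar b,d_\theta\rangle\le2N\lambda+2AH^2he^{-\ell}\le3\epsilon_k$. Hence, for every $\pi$,
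$$\langle\tilde r,\nu^\pi\rangle\le\langle\rho,V_p\rangle\le\langle c_k,\nu_\theta\rangle+3\epsilon_k.$$
By (2) and (P1),
$$\langle c_k,\nu_\theta-\nu^\pi\rangle\le\tfrac32\Delta(\pi)-\tfrac12\Delta(\theta)+\epsilon_k.$$
Combining these two inequalities and multiplying by four gives (3). ∎

### D.2 Proof of Lemma 4.2

Set $\alpha=\mu_z\eta\lambda$. Then $\alpha\le1$ and $T\ge\ell K/\alpha$.

In Steps 1–3, fix an iterate with $\Phi\le73K$, and take expectations over the next trajectory. By (5),
$$\Delta(\theta)\le146\,\ell\epsilon_k=146\lambda K,\qquad A\sum_s(1+q_s)\lesssim K. \tag{7}$$

**Step 1: size of the update.** With $U=V_{k-1}-V^*$, we can write
$$c_k=e_k-\Gamma+\gamma PU-U. \tag{8}$$
By (1), (2), (P1), (P2) and (7),
$$\langle|c_k|,\nu_\theta\rangle\le\langle|e_k|,\nu_\theta\rangle+\Delta(\theta)+2\langle|U|,d_\theta\rangle\lesssim\lambda N^2H\ell^2.$$
The bonus satisfies $\|b\|_\infty\le2AH^2$ and $\langle b,\nu_\theta^H\rangle\le2A\lambda\sum_sq_s\lesssim\lambda N\ell$. The last term of $G$ has squared norm at most $4N^2\lambda^2\le8Nh\lambda$. Apply Proposition 3.1(3) separately to $c_k$ and $b$, and use $h\ell=H$. This gives
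$$\mathbb E\|G\|^2\lesssim\lambda N^2H^5,\qquad \|G\|\lesssim NH^4. \tag{9}$$

Define the relative step lengths
$$\zeta=H\eta\|G\|,\qquad \xi_s=\beta\,\frac{x(s)-y(s)}{y(s)+\kappa}.$$
Since $x(s),y(s)\in[0,h]$ and $\mathbb Ex=d_\theta^H$,
$$\zeta\lesssim\ell^{-3},\qquad |\xi_s|\le\frac{\beta h}{\kappa}=\frac{16\mu_z}{N^2H^2\ell^4},\qquad \mathbb E\xi_s=\beta(q_s-1),\qquad \mathbb E\xi_s^2\le\frac{\beta^2h}{\kappa}(1+q_s). \tag{10}$$

**Step 2: Taylor expansion.** Let $\varphi:[0,1]\to\mathbb R$ be the restriction of $\Phi$ to the segment from $(\theta,y)$ to its update. Telescoping (8) along a trajectory shows that $\psi(\theta)$ is a constant plus $\mathbb E_\theta F$, where
$$F=\sum_{j<H}\gamma^j(\Gamma-e_k)(s_j,a_j)-\gamma^HU(s_H).$$
By (2), (P1) and (7), $\mathbb E_\theta|F|\lesssim\lambda K$. In addition, $D_s:=d_\theta^H(s)+\kappa$ is the expectation of the positive function $x(s)+\kappa$.

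Proposition 3.1(1)–(2) and (10) now give the following bounds, up to absolute constants, uniformly on the segment. The $q_s$ in the bounds are evaluated at its start.

| Term | First derivative | Second derivative |
|---|---|---|
| $\psi/\lambda$ | $K\zeta$ | $K\zeta^2$ |
| $\sum_{s,a}\log\pi_\theta(a\mid s)$ and $A\sum_s\log D_s$ | $N\zeta$ | $N\zeta^2$ |
| $A\sum_s\log(y(s)+\kappa)$ | $A\sum_s\lvert\xi_s\rvert$ | $A\sum_s\xi_s^2$ |
| $A\sum_sq_s$ | $A\sum_sq_s(\zeta+\lvert\xi_s\rvert)$ | $A\sum_sq_s(\zeta^2+\xi_s^2)$ |

Put $R=K\zeta^2+A\sum_s(1+q_s)\xi_s^2$. By (7), (10) and the Cauchy–Schwarz inequality,
$$|\varphi''|\lesssim R,\qquad |\varphi'|^2\lesssim KR,\qquad |\varphi'|\lesssim K\ell^{-3}. \tag{11}$$
By (9), $K\,\mathbb E\zeta^2\lesssim\alpha/\ell^2$. By (10) and $(1+q)^2\le2(q-1)^2+8$,
$$A\sum_s(1+q_s)\,\mathbb E\xi_s^2\le\frac{\beta h}\kappa\,(2A\beta\chi+8N\beta)\lesssim\frac{A\beta\chi+\alpha}{\ell^4}.$$
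Therefore
$$\mathbb ER\lesssim(\alpha+A\beta\chi)/\ell^2. \tag{12}$$

**Step 3: drift.** Let $w=2A\sum_s(q_s-1)\nabla\log D_s$. Direct differentiation gives
$$\nabla_\theta\Phi=\nabla f+w,\qquad \mathbb EG=\lambda(w-\nabla f).$$
The update of $y$ contributes $-2A\sum_s(q_s-1)\xi_s$ to $\varphi'(0)$. Hence
$$\mathbb E\varphi'(0)=\eta\lambda\big(\|w\|^2-\|\nabla f\|^2\big)-2A\beta\chi.$$
Since $\|\nabla\log D_s\|\le2H$, we have $\|w\|^2\le16ANH^2\chi$. Thus $\eta\lambda\|w\|^2\le A\beta\chi$.

Let $X=\varphi(1)-\varphi(0)$. By (11), $|X|\le N$. By (11), (12) and $K/N=\ell$,
$$\mathbb EX+\frac{\mathbb EX^2}{N}\le-\eta\lambda\|\nabla f\|^2-\frac{A\beta\chi}2+\frac\alpha{16}\le\frac\alpha{16}-\frac\alpha4\,\mathbf 1\{\text{the iterate is bad}\}. \tag{13}$$

**Step 4: concentration.** At a good iterate, (3) with an optimal $\pi$ gives $\Delta(\theta)\le8\epsilon_k$. Also $q_s\le2$ and $\pi_\theta\ge e^{-\ell/10}$. By (4) and (5), every good iterate therefore satisfies
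$$\Phi\le18N+K/2\le K.$$

Let $\Phi_1,\dots,\Phi_{T+1}$ be the values of $\Phi$ along the stage. Apply Lemma C.1 with $B=N$ to $(\Phi_{t+1}-\Phi_t)\mathbf 1\{\Phi_t\le73K\}$, once from each starting time $t_0\le T$. With probability at least $1-Te^{-\ell}$, the following holds for all $t_0<t_1\le T+1$ such that $\Phi_t\le73K$ for every $t<t_1$:
$$\Phi_{t_1}\le\Phi_{t_0}+K+\frac\alpha{16}(t_1-t_0)-\frac\alpha4\,\#\{\text{bad }t\in[t_0,t_1)\}. \tag{14}$$

We now induct on $t_1$. If no good time precedes $t_1$, then (14) with $t_0=1$ and (P3) give $\Phi_{t_1}\le73K$. Otherwise, take $t_0$ to be the last good time before $t_1$. Then $\Phi_{t_1}\le2K+\alpha/16\le3K$. Thus $\Phi\le73K$ throughout the stage, and (7) proves item 1.

Next apply (14) to the whole stage. Since $\Phi\ge0$, the number of bad iterates is at most $T/4+292K/\alpha\le T/2$. This proves item 2. In particular a good iterate exists, so the second case above gives item 3. ∎

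### D.3 Proof of Lemma 4.3

Let $\bar\nu$ be the average of $\nu_\theta$ over the $T$ iterates of the stage. At least half of them are good. By (3) and the convexity of $x\mapsto1/(x+\omega)$,
$$\sum_{s,a}\frac{\nu^\pi(s,a)}{\bar\nu(s,a)+\omega}\le\frac{32(\Delta(\pi)+\epsilon_k)}{\lambda}\quad\text{for all }\pi. \tag{15}$$
Call $(s,a)$ *frequent* if $\bar\nu(s,a)\ge\omega$.

Below we apply Lemma C.1 at most $5N$ times. Each application is for a fixed state or pair, and conditions only on the history before the stage. We then work on the intersection of these events with the event of Lemma 4.2.

**Step 1: counts.** One trajectory increases $m(s,a)$ by an amount in $[0,h]$ with conditional mean $\nu^H_\theta(s,a)$. Apply Lemma C.1 to the negated increments, with $B=2h$. This gives
$$m(s,a)\ge\tfrac T2\big(\bar\nu(s,a)-he^{-\ell}\big)-2H.$$
Since $he^{-\ell}\le\omega/4$ and $2H\le T\omega/8$, every frequent pair satisfies
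$$m(s,a)\ge T\big(\bar\nu(s,a)+\omega\big)/8. \tag{16}$$

**Step 2: proof of (P1).** The quantity $m(s,a)e_{k+1}(s,a)$ is the sum, over all transitions of the stage, of the martingale differences
$$\gamma^{j+1}\mathbf 1\{(s_j,a_j)=(s,a)\}\big(V_k(s_{j+1})-(PV_k)(s,a)\big).$$
These are bounded by $h$, and their conditional variances sum to at most $m(s,a)\sigma^2_{V_k}(s,a)$. Apply Lemma C.1 with both signs and $B=\ell(h^2/\epsilon_k+NH^2)$. At every pair,
$$m\,|e_{k+1}|\le m\,\sigma_{V_k}^2/B+B\ell .$$
At frequent pairs, use (16) and $T\ge B\ell^2/\lambda$. At the other pairs, use $|e_{k+1}|\le2h$ and $h\omega=\lambda/\ell$. In both cases,
$$|e_{k+1}|\le\frac{\sigma_{V_k}^2}B+\frac{8\lambda}{\ell(\bar\nu+\omega)}.$$
Lemma C.3 and (P2) give $\langle\sigma^2_{V_k},\nu^\pi\rangle\le4h^2+2NH^2(\Delta(\pi)+\epsilon_k)$. Together with (15), this yields
$$\langle|e_{k+1}|,\nu^\pi\rangle\le\frac{262}\ell\big(\Delta(\pi)+\epsilon_k\big)\le\frac12\big(\Delta(\pi)+\epsilon_{k+1}\big).$$

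**Step 3: proof of (P2).** Fix $s$. The quantity $(V_{k+1}-V^*)(s)\sum_am(s,a)$ is the sum, over the trajectories of the stage, of
$$X=\sum_{j<H}\mathbf 1\{s_j=s\}\Big(\sum_{i=j}^{H-1}\gamma^ir_i-\gamma^jV^*(s)\Big).$$
We have $|X|\le h^2$. By Lemma C.3 and Lemma 4.2(1), its conditional mean satisfies
$$|\mathbb EX|\le d_\theta(s)(V^*-V^{\pi_\theta})(s)+Hhe^{-\ell}\lesssim H\epsilon_k.$$
Apply Lemma C.1 with both signs and $B=2h^3/\epsilon_k\ge h^2$. Since $T\ge h^2\ell/\epsilon_k^2$, we obtain
$$|V_{k+1}-V^*|(s)\sum_am(s,a)\lesssim TH\epsilon_k.$$
It follows that, for every action $a$,
$$|V_{k+1}-V^*|(s)\lesssim\frac{H\epsilon_k}{\bar\nu(s,a)+\omega}.$$
For frequent pairs this is a consequence of (16). For the others it follows from $|V_{k+1}-V^*|\le h$ and $h\omega\le\epsilon_k$.

Multiply by $\nu^\pi(s,a)$, sum over all pairs, and use (15):
$$\langle|V_{k+1}-V^*|,d^\pi\rangle\lesssim NH\big(\Delta(\pi)+\epsilon_{k+1}\big).$$
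The factor $\ell$ in (P2) absorbs the constant. The bound for $V_k$ is inherited from stage $k$, because $H\ell$ increases with the stage.

**Step 4: proof of (P3).** Primes denote quantities of stage $k+1$. At the end of stage $k$ we have $\Phi\le3K$, so (5) gives
$$\Delta(\theta)\le12\,\ell\epsilon_{k+1},\qquad \sum_{s,a}\log\frac1{\pi_\theta(a|s)}\le3K,\qquad A\sum_sq_s\le3K.$$
By Step 2, Lemma C.2 applies to stage $k+1$, and (4) gives $\psi'/\lambda'\le20K'$.

Since $\ell\le\ell'\le2\ell$, we have $\kappa/8\le\kappa'\le\kappa/2$. Also $d^{H'}_\theta\le d_\theta^H+he^{-\ell}\le d_\theta^H+\kappa/2$. Hence $q_s'\le8q_s$. The upper bound in (5) now gives
$$\Phi'\le(20+3+48+1)K'=72K'.\qquad∎$$

### D.4 Proof of Theorem 4.4

Stage 1 is prepared:

- We have $e_1=-r$ and $\epsilon_1=2h$, which gives (P1).
- The left side of (P2) is at most $h^2$.
- Initially $\psi\le3\epsilon_1$, $\pi_\theta(a|s)\ge e^{-2}/A$ and $q_s\le1$, so (5) gives (P3).

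By Lemmas 4.2 and 4.3, a prepared stage $k$ fails with conditional probability at most $(T+5N)e^{-\ell}\le\delta2^{-k}$. With probability at least $1-\delta$, therefore, all stages are prepared, and every iterate of every stage $k$ satisfies $\Delta(\theta_t)\le146\,\ell_k\epsilon_k$.

Suppose that trajectory $t$ belongs to stage $k$. Summing the geometrically growing stage lengths gives
$$t\le\sum_{i\le k}T_i\lesssim\frac{Nh^2\ell_k^3}{\epsilon_k^2}+\frac{N^5h^7\ell_k^{12}}{\mu_z^2\epsilon_k}.$$
Hence
$$\epsilon_k\lesssim\sqrt{\frac{Nh^2\ell_k^3}{t}}+\frac{N^5h^7\ell_k^{12}}{\mu_z^2\,t}.$$
Finally, $T_i\ge2^i$ implies $t\ge2^{k-1}$, so $\ell_k\lesssim C_0\Lambda_t$. Since $h\le2/(1-\gamma)$, the theorem follows. ∎

### D.5 Proof of Proposition 4.5

Take $S-1$ states with reward one, and an absorbing state with reward zero. Let $\rho$ be uniform on the rewarding states. Put
$$\iota=64\epsilon(1-\gamma)^2\le(1-\gamma)/2.$$
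Each rewarding state $s$ has a special action $a_s$, drawn independently and uniformly. This action stays at $s$ with probability $\gamma+\iota$, and every other action stays with probability $\gamma$. Otherwise the process moves to the absorbing state.

If $\pi(a_s|s)=x$, then $V^\pi(s)=1/(1-\gamma^2-\gamma\iota x)$. The derivative in $x$ is at least $\gamma\iota/(1-\gamma^2)^2\ge8\epsilon$. Thus
$$\Delta(\pi)\ge8\epsilon\,\mathbb E_{s\sim\rho}[1-\pi(a_s|s)].$$
Let $\hat\pi$ be the output. The average of $1-\hat\pi(a_s|s)$ over $s\sim\rho$ is at most $1/8$ with probability at least $7/8$. Hence some state $s$ satisfies $\mathbb E\,\hat\pi(a_s|s)\ge3/4$.

Fix this state, and condition on the special actions at the other states. Consider the null MDP in which no action at $s$ is special. There, the expected number of transitions observed from $s$ is at most $n/((S-1)(1-\gamma))$. The Bernoulli divergence satisfies
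$$\mathrm{kl}(\gamma,\gamma+\iota)\le\frac{\iota^2}{(\gamma+\iota)(1-\gamma-\iota)}\le\frac{4\iota^2}{1-\gamma}.$$
Compare the null MDP with each choice of $a_s$. The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give
$$\frac34\le\mathbb E\,\hat\pi(a_s|s)\le\frac1A+\sqrt{\frac{2\iota^2n}{(S-1)A(1-\gamma)^2}}.$$
Using $A\ge2$ and substituting the value of $\iota$ proves the bound. ∎
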